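# The Cost of Bounded Iterates in Infeasible Newton Path Following for Degenerate Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wright's infeasible-interior-point algorithm for the monotone linear complementarity problem (LCP) has bounded iterates if the problem has a strictly feasible point or a strictly complementary solution. We show that its iterates diverge on every feasible problem that has neither, and that no choice of centering parameters and step lengths avoids this while keeping linear convergence. On these problems, for standard Newton steps confined to the usual wide neighborhood, convergence of the gap at linear rate $\rho$ forces the norm of the iterates to grow at rate at least $\rho/(2\sqrt\rho-1)$. The least number of such steps that reduce the gap by a factor $e^{-L}$ within a ball of large radius $R$ is $\Theta(L+L^2/\log R)$, with problem-dependent constants. We find the exact leading constant when $1\ll\log R\ll L$. We also prove matching bounds for damped higher-order steps from large starting points.

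## 1 Introduction

Given $q\in\mathbb R^n$ and a positive semidefinite matrix $M\in\mathbb R^{n\times n}$, the monotone LCP asks for a vector $w=(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

A vector that meets the first two conditions is *feasible*, and it is *strictly feasible* if it is also positive. A solution is *strictly complementary* if $x+y>0$.

Wright gave two algorithms for (1) that need no strictly feasible point. The first [11] holds the ratio of the gap $\mu=x^Ty/n$ to the infeasibility nearly constant, at the price of an extra back-substitution and a planar search. This keeps the iterates bounded. The second [12] drops these devices and takes plain Newton steps. Its gap converges linearly on every feasible problem, and its iterates converge if there is a strictly complementary solution. We ask whether plain Newton steps can combine linear convergence with bounded iterates when that last assumption fails.

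The closest earlier lower bound is due to Monteiro and Wright [8]. They showed that Newton-based algorithms do not converge superlinearly without strict complementarity, and identified $1/4$ as the limiting reduction factor. Their result leaves room for linear convergence with bounded iterates.

The size of the iterates was studied by Mizuno, Todd, and Ye [6] for linear programs and by Haeser, Hinder, and Ye [3] for nonlinear programs. Their work shows that, when there is no interior point, the iterates diverge *if* the infeasibility vanishes faster than the gap. One might hope to prevent this by centering less, as the fast steps of [12] do.

We show that this cannot work. Let (1) be any feasible problem with no strictly feasible point and no strictly complementary solution. Fix a positive starting point and a wide neighborhood containing it, with centrality parameter $\gamma$. Let $J$ be the set of indices $i$ such that $x_i=y_i=0$ at every solution, and put

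$$\kappa=1+\frac{\gamma|J|}{(1-\gamma)n}. \tag{2}$$

The following statements hold for sequences of Newton steps in this neighborhood, with arbitrary centering parameters in $[0,1]$ and step lengths in $(0,1]$.

* If $\limsup\mu_k^{1/k}\le\rho<1$, then $\rho>1/4$ and
$$\liminf_{k\to\infty}\|w^k\|^{1/k}\ge\Big(\frac{\rho}{2\sqrt\rho-1}\Big)^{\kappa}>1 .$$
The constant $1/4$ of [8] is thus the end of a trade-off curve, at which the growth factor becomes infinite.
* If the iterates are bounded and $\mu_k\to0$, then $\mu_{k+1}/\mu_k\to1$ and $\log(1/\mu_k)=o(\sqrt k)$.
* For $L\ge1$ and large $R$, the least number of steps that reduce the gap by $e^{-L}$ with all norms at most $R$ is $\Theta(L+L^2/\log R)$. It is asymptotic to $\kappa L^2/(4\log R)$ when $R\to\infty$ and $L/\log R\to\infty$.

In particular, the algorithm of [12] has bounded iterates on a feasible problem if and only if there is a strictly feasible point or a strictly complementary solution. To get both boundedness and linear convergence in the wide neighborhood, one must change the form of the step, as is done in [11] and by Bonnans and Potra [1].

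Section 2 defines the class of algorithms, and Section 3 collects estimates. The lower bound is proved in Section 4 and its sharpness in Section 5. Section 6 treats higher-order steps, and Section 7 covers mixed problems and quadratic programs.

The norm is Euclidean, $\mathbf e$ is the vector of ones, and products such as $xy$ are componentwise. For $p\in\mathbb R^{2n}$ we write $p=(p_x,p_y)$, $Q(p)=p_x^Tp_y$, and $p_J=((p_x)_J,(p_y)_J)$. The positive constants $c$, $C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ may change from line to line. They depend on the problem, the starting point, and the neighborhood, but not on the choice of steps.

## 2 The Algorithms

Fix $\gamma\in(0,1)$, $\beta\in(0,1]$, and $w^0=(x^0,y^0)>0$ with $x^0y^0\ge\gamma\mu_0\mathbf e$. Put $r^0=y^0-Mx^0-q$. The neighborhood $\mathcal N$ consists of the vectors $w>0$, each paired with a number $\nu\in[0,1]$, such that

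$$y-Mx-q=\nu r^0,\qquad xy\ge\gamma\mu \mathbf e,\qquad \mu\ge\beta\nu\mu_0 .$$

Conditions of this kind go back to Kojima, Megiddo, and Mizuno [5] and Zhang [13].

A *Newton step* with parameters $\sigma\in[0,1]$ and $\alpha\in(0,1]$ solves

$$Mu-v=\nu r^0,\qquad yu+xv=-xy+\sigma\mu \mathbf e \tag{3}$$

and moves to $w^+=w+\alpha(u,v)$, with $\nu^+=(1-\alpha)\nu$. Hence

$$x^+y^+=(1-\alpha)xy+\alpha\sigma\mu \mathbf e+\alpha^2uv. \tag{4}$$

A *Newton sequence* is a finite or infinite sequence in $\mathcal N$ that starts at $w^0$ with $\nu_0=1$ and proceeds by Newton steps. The parameters $\sigma_k,\alpha_k$ may be chosen with full knowledge of the problem.

**Assumption 1** *The problem (1) is feasible.*

**Assumption 2** *The problem (1) has no strictly feasible point and no strictly complementary solution.*

Both assumptions are in force except in Corollary 4.4.

The solution set is nonempty and convex [2], so some solution $w^*$ has a support that contains the support of every solution. Let $\Phi=\{(u,Mu):u\in\mathbb R^n\}$ and $h=w^0-w^*$. The linear conditions on points of $\mathcal N$ and on steps become

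$$w-w^*-\nu h\in\Phi,\qquad (u,v)+\nu h\in\Phi. \tag{5}$$

We use only two properties of $\Phi$: it has dimension $n$, and $Q\ge0$ on it. Both survive an exchange of $x_i$ with $y_i$, as do $\mathcal N$ and the Newton step. After such exchanges we may assume that

$$w^*=(0,y^*),\qquad N=\{i:y_i^*>0\},\qquad J=\{1,\dots,n\}\setminus N .$$

Every solution has $w_J=0$, and $J\ne\emptyset$ by Assumption 2.

For a nonempty index set $I$, define

$$\pi_I=x_I^Ty_I,\qquad P_I=\pi_I/\nu .$$

On $\mathcal N$ we have $\gamma|I|\mu\le\pi_I\le n\mu$. We also have

$$\pi_J\le(n-\gamma|N|)\mu=(1-\gamma)\kappa n\mu. \tag{6}$$

## 3 Bounds for the Iterates and Steps

We use Hoffman's bound [4]: the distance from a point to a fixed nonempty polyhedron is at most a constant times the violation of the defining constraints. Often the polyhedron is a subspace. The first three lemmas are versions of standard estimates [8, 12].

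**Lemma 3.1** *For $w>0$ and $f\in\mathbb R^n$, exactly one $p\in\Phi$ satisfies $yp_x+xp_y=f$. Componentwise,*
$$|p|\le\frac{\|f\|}{\min_i x_iy_i}\,w .$$

*Proof.* Divide the equation by $\sqrt{xy}$, take squared norms, and use $Q(p)\ge0$. This gives
$$\sum_i x_iy_i\big[((p_x)_i/x_i)^2+((p_y)_i/y_i)^2\big]\le\|f\|^2/\min_i x_iy_i .$$
The bound and uniqueness follow. Existence follows from $\dim\Phi=n$. ∎

Let $\bar w$ be feasible and put $\tilde w=\nu w^0+(1-\nu)\bar w$. For a point of $\mathcal N$ we have $w-\tilde w\in\Phi$. Hence all three terms on the left of the identity

$$Q(w-\tilde w)+\tilde x^Ty+\tilde y^Tx=n\mu+\tilde x^T\tilde y \tag{7}$$

are nonnegative.

**Lemma 3.2** *On $\mathcal N$, for all $\sigma\in[0,1]$,*
$$\nu\|w\|\le C\mu,\qquad \|x_N\|\le C\mu,\qquad \|w_J\|\le C(\mu+\sqrt\mu),\qquad |(u,v)|\le Cw .$$

*Proof.* Take $\bar w=w^*$ in (7). Then $\tilde x=\nu x^0$, so the right side is $O(\mu+\nu)=O(\mu)$. It follows that

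$$\nu\big((x^0)^Ty+(y^0)^Tx\big)\le C\mu, \tag{8}$$

which gives the first bound. The second holds because $\tilde y_i\ge\min(y_i^0,y_i^*)>0$ for $i\in N$.

The form $Q$ is positive semidefinite on $\Phi$, so its zeros in $\Phi$ form a subspace $\Phi_0$. Since $Q(w-\tilde w)=O(\mu)$, the vector $w-w^*$ is within $O(\sqrt\mu+\mu)$ of $\Phi_0$. By Hoffman's bound, $w$ is within $O(\sqrt\mu+\mu)$ of the polyhedron
$$\{w'\ge0:\ w'-w^*\in\Phi_0,\ x'_N=0\}.$$
Its points are feasible and satisfy $Q(w')=Q(w'-w^*)+(x')^Ty^*=0$. They are therefore solutions and have $w'_J=0$. This proves the third bound.

Finally, $|h|\le Cw^0$, so (8) and $xy\ge\gamma\mu \mathbf e$ give $\nu|h|\le Cw$. Lemma 3.1 applies to $(u,v)+\nu h$ with $f=O(\mu)$ and gives the last bound. ∎

Fix $\omega\ge1$ such that $|uv|\le\omega\mu \mathbf e$ for all Newton steps from $\mathcal N$, and let $K=2\omega/(1-\gamma)$.

**Lemma 3.3** *If $K\alpha\le\sigma$, a Newton step from $\mathcal N$ ends in $\mathcal N$, and*
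$$(1-\alpha)\mu\le\mu^+\le(1-\alpha+\tfrac32\alpha\sigma)\mu .$$

*Proof.* The last term of (4) is at most $(1-\gamma)\alpha\sigma\mu/2$ in absolute value in each component. This gives the bounds on $\mu^+$, and hence $\mu^+\ge\beta\nu^+\mu_0$. It also gives
$$x_i^+y_i^+-\gamma\mu^+\ge(1-\gamma)\alpha\sigma\mu-(1+\gamma)\alpha^2\omega\mu\ge0 .$$
The products are positive for every step length in $[0,\alpha]$, so $w^+>0$. ∎

Repeating this step with $\sigma=1/2$ and $\alpha=1/(2K)$ gives a Newton sequence with $\mu_k\to0$.

Call a component of $w$ *null* if it vanishes at every feasible point. By averaging, some feasible point is positive in all the other components. Null components therefore exist, by Assumption 2.

**Lemma 3.4** *The null components are $x_i$, $i\in Z$, for some nonempty $Z\subset N$. On $\mathcal N$ we have*
$$\nu>0,\qquad \|x_Z\|\le C\nu,\qquad c\mu/\nu\le\|w\|\le C\mu/\nu .$$
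*If $\mu\le1$, all components of $w$ outside $y_Z$ are $O(1)$.*

*Proof.* The sum of the null components has maximum zero on the feasible set. By linear programming duality, there is a vector $a\ge0$, positive in the null components, that is orthogonal to every point of $w^*+\Phi$. By (5), $a^Tw=\nu a^Tw^0$ on $\mathcal N$.

Hence $\nu>0$ and each null component is $O(\nu)$. Its complementary component is then at least $c\mu/\nu$. With Lemma 3.2, this gives the bounds on $\|w\|$.

No component of $y_N$ is null, since $y_N^*>0$. If $x_i$ or $y_i$ were null for some $i\in J$, we would have $\gamma\mu\le x_iy_i=O(\mu^{3/2})$ along a Newton sequence with $\mu\to0$, which is impossible. So all null components belong to $x_N$.

For the last claim, apply (7) with a feasible $\bar w$ that is positive outside $x_Z$. ∎

Thus every step of a Newton sequence has $\alpha<1$. Moreover, on $\mathcal N$,

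$$P_J=\Theta(\|w\|),\qquad P_Z=\Theta(\|w\|),\qquad \min(P_J,P_Z)\ge\gamma\beta\mu_0 . \tag{9}$$

The next two lemmas describe how a step changes these two measures of the size of $w$.

**Lemma 3.5** *For a Newton step from a point of $\mathcal N$ with $\mu\le1$,*
$$\pi_Z^+=(1-\alpha)\big(\pi_Z+\alpha\sigma\mu|Z|\big)+O(\alpha^2\nu).$$

*Proof.* Suppose that $\zeta\in\mathbb R^{2n}$ is within $O(1)$ of $\Phi$ and that its components outside $(\zeta_y)_Z$ are $O(1)$. By Hoffman's bound, $\zeta$ is within $O(1)$ of a vector $(0,z)\in\Phi$ with $z$ supported on $Z$.

For $p\in\Phi$ we have $Q(p+t(0,z))\ge0$ for all real $t$, so $p_x^Tz=0$. Consequently

$$(p_x)_Z^T(\zeta_y)_Z=O(\|(p_x)_Z\|)\qquad\text{for all }p\in\Phi. \tag{10}$$

Take $\zeta=w+(u,v)$ and $p=\zeta-w^*$, as (5) and Lemmas 3.2 and 3.4 permit. We obtain $(x+u)_Z^T(y+v)_Z=O(\nu)$. By (3), this says that $u_Z^Tv_Z=-\sigma\mu|Z|+O(\nu)$. Now sum (4) over $Z$. ∎

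The asymptotic halving of $w_J$ by a step with $\sigma=0$ is known from [8], and the decomposition used below reflects the square-root behavior of infeasible paths [10]. We need estimates that are uniform on the unbounded set $\mathcal N$, including one whose error term does not grow with $\sigma$.

**Lemma 3.6** *Consider a Newton step from a point of $\mathcal N$ with $\mu\le1$. Let $\chi_i=1$ for $i\in J$ and $\chi_i=0$ for $i\in N$. Then*

$$u_iv_i=\tfrac14\chi_ix_iy_i+O\big((\sqrt\mu+\sigma)\mu\big), \tag{11}$$

$$\pi_J^+\ge\big[(1-\alpha/2)^2-C\alpha^2\sqrt\mu\,\big]\pi_J+\alpha(1-\alpha/2)\sigma\mu|J| . \tag{12}$$

*Proof.* Let $\Phi_N=\{p\in\Phi:(p_x)_N=0\}$. By (5) and Lemma 3.2, $w-w^*$ is within $O(\mu)$ of an element of $\Phi_N$. The $J$-part of that element is $O(\sqrt\mu)$, so the element is within $O(\sqrt\mu)$ of some $d\in\Phi_N$ with $d_J=0$. Thus

$$w=w^*+d+p+g,\qquad p\in\Phi_N,\quad g-\nu h\in\Phi,\quad \|p\|=O(\sqrt\mu),\quad\|g\|=O(\mu). \tag{13}$$

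Put $(\hat u,\hat v)=-g-p/2$, so that $(\hat u,\hat v)+\nu h\in\Phi$. By Lemma 3.2 and $xy\ge\gamma\mu \mathbf e$, the components of $y_N$ are at least $c$, and those of $w_J$ are at least $c\sqrt\mu$. Up to $O(\sqrt\mu)$, the componentwise ratio of $(\hat u,\hat v)$ to $w$ is therefore

$$-1\ \text{ on }x_N,\qquad 0\ \text{ on }y_N,\qquad -\tfrac12\ \text{ on }w_J .$$

In particular, $y\hat u+x\hat v=-xy+O(\mu^{3/2})$. Lemma 3.1 now gives $|(u-\hat u,v-\hat v)|\le C(\sqrt\mu+\sigma)w$, and (11) follows.

For (12), note that $u_N=O(\mu)$. Hence $(u,v)+(w-w^*)/2$ is within $O(\mu)$ of $\Phi_N$, and its $J$-part is $O(\sqrt\mu)$. On $\Phi_N$, only the indices in $J$ contribute to $Q$. Since $Q\ge0$ there,
$$(u+x/2)_J^T(v+y/2)_J\ge-C\mu^{3/2}.$$
Expanding and using (3), we find
$$u_J^Tv_J\ge\tfrac14\pi_J-\tfrac12\sigma\mu|J|-C\mu^{3/2}.$$
Sum (4) over $J$ and use $\pi_J\ge\gamma\mu$ to obtain (12). ∎

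## 4 The Lower Bound

By (12), a step reduces $\pi_J$ at best by a factor of about $(1-\alpha/2)^2$, while it reduces $\nu$ by the smaller factor $1-\alpha$. So $P_J$ rises, and centering cannot bring it down. To express the rise in terms of the progress made, define

$$\varphi(\lambda)=-\log\big(1-(e^{\lambda/2}-1)^2\big),\qquad 0\le\lambda<\log4 .$$

Set $\varphi=0$ on $(-\infty,0)$ and $\varphi=\infty$ on $[\log4,\infty)$. This function is convex and nondecreasing, and $\varphi(\lambda)\ge\lambda^2/4$ for $\lambda\ge0$.

For a step with $\alpha<1$, put

$$\lambda=-2\log(1-\alpha/2),\qquad b=\log(1+\alpha\sigma/\gamma).$$

Then $\alpha\le\lambda<\log4$ and

$$e^{\varphi(\lambda)}=\frac{(1-\alpha/2)^2}{1-\alpha}=1+\frac{\alpha^2}{4(1-\alpha)}. \tag{14}$$

Let $\theta=1-1/\kappa\in(0,1)$.

**Lemma 4.1** *For each $\delta\in(0,1/2]$ there is $\bar\mu\in(0,1]$ such that every step of a Newton sequence taken from a point with $\mu\le\bar\mu$ satisfies*

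$$\log(\pi_J/\pi_J^+)\le(1+\delta)\lambda, \tag{15}$$

$$\log(P_J^+/P_J)\ge(1-\delta)\varphi(\lambda)+\theta b, \tag{16}$$

$$\log(P_Z^+/P_Z)\le b+C\,(1/P_J-1/P_J^+). \tag{17}$$

*Proof.* By (2) and (6), $\mu|J|/\pi_J\ge\theta/\gamma$. For small $\bar\mu$, (12) therefore gives
$$\pi_J^+/\pi_J\ge(1-\alpha/2)^2\,(1+\theta\alpha\sigma/\gamma)\,e^{-\delta\alpha^2/4}.$$
Concavity gives $\log(1+\theta t)\ge\theta\log(1+t)$ for $t\ge0$. Hence
$$\log(\pi_J^+/\pi_J)\ge-\lambda+\theta b-\delta\lambda^2/4 .$$
Since $\lambda^2/4\le\min(\lambda,\varphi(\lambda))$, we obtain (15) and, using (14), also (16).

Lemma 3.5 and (9) give
$$P_Z^+/P_Z\le1+\frac{\alpha\sigma}{\gamma}+\frac{C\alpha^2}{(1-\alpha)P_J}.$$
The ratio $t=P_J^+/P_J$ is at least $e^{\varphi(\lambda)/2}$ by (16). It is at most $C$ by (9) and Lemma 3.2. So
$$\frac{\alpha^2}{4(1-\alpha)}\le t^2-1\le C(1-1/t),$$
and (17) follows. ∎

We can now prove the main result. Write $L_k=\log(\mu_0/\mu_k)$.

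**Theorem 4.2** *Suppose that Assumptions 1 and 2 hold. For each $\delta\in(0,1/2]$ there is a constant $C_\delta$ such that every Newton sequence satisfies, at each iteration $k\ge1$,*

$$\log\|w^k\|+C_\delta\ \ge\ (1-\delta)\,\kappa\,k\;\varphi\!\left(\frac{L_k-C_\delta}{(1+\delta)k}\right). \tag{18}$$

*Proof.* Take $\bar\mu$ from Lemma 4.1. If $\mu_k>\bar\mu$, then for large $C_\delta$ the right side is zero, and the left side is nonnegative by (9). Otherwise, let $l$ be the least index such that $\mu_j\le\bar\mu$ for $l\le j\le k$.

We first show that $\mu_l\ge c\bar\mu$. This is clear if $l=0$. If $l>0$, fix $i\in J$. Since $\mu_{l-1}>\bar\mu$, Lemma 3.2 and centrality show that $x_i^{l-1}$ and $y_i^{l-1}$ are both at least $c\sqrt{\bar\mu}$. By (3), every Newton step satisfies

$$\frac{x_i^+}{x_i}+\frac{y_i^+}{y_i}=2-\alpha+\frac{\alpha\sigma\mu}{x_iy_i}\ge1 . \tag{19}$$

Thus $c\sqrt{\bar\mu}\le\|w^l_J\|\le C\sqrt{\mu_l}$, which proves the claim.

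All sums below run over $l\le j<k$. From (15) and $\pi_J=\Theta(\mu)$ we get

$$L_k\le C_\delta+(1+\delta)\sum\lambda_j . \tag{20}$$

Let $D$ be the increase in $\log P_J$ from iteration $l$ to iteration $k$. By (9), $D\le\log\|w^k\|+C$, and the increase in $\log P_Z$ is at least $D-C$. The last term of (17) telescopes to a bounded sum, so $\sum b_j\ge D-C$. Summing (16) now gives
$$(1-\delta)\sum\varphi(\lambda_j)\le D-\theta\sum b_j\le(1-\theta)D+C .$$
Since $1-\theta=1/\kappa$, it follows that

$$(1-\delta)\kappa\sum\varphi(\lambda_j)\le\log\|w^k\|+C. \tag{21}$$

Pad the list of $\lambda_j$ with zeros to length $k$. Jensen's inequality, (20), and (21) then give (18). ∎

**Corollary 4.3** *Under Assumptions 1 and 2, every Newton sequence has the following properties.*

*(a) If $k\ge1$ and $L_k\ge0$, then $L_k\le Ck$ and $L_k^2\le Ck\log(2+\|w^k\|)$.*

*(b) If $\limsup\mu_k^{1/k}\le\rho$ for some $\rho\in(0,1)$, then $\rho>1/4$ and*
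$$\liminf\|w^k\|^{1/k}\ge\big(\rho/(2\sqrt\rho-1)\big)^\kappa .$$

*(c) If $\mu_k\to0$ and $\{w^k\}$ has a bounded subsequence, then $\sum\alpha_k^2<\infty$, $\mu_{k+1}/\mu_k\to1$, and $L_k=o(\sqrt k)$.*

*Proof.* For (a), take $\delta=1/2$ in (18). The argument of $\varphi$ must be less than $\log4$, which gives the first bound. The second follows from $\varphi(\lambda)\ge\lambda^2/4$ for $\lambda\ge0$.

For (b), divide (18) by $k$. Letting $k\to\infty$ and then $\delta\to0$ gives
$$\liminf k^{-1}\log\|w^k\|\ge\kappa\,\varphi(\log(1/\rho)).$$
The left side is finite because $\|w^{k+1}\|\le C\|w^k\|$, so $\rho>1/4$. For such $\rho$ we have $\varphi(\log(1/\rho))=\log(\rho/(2\sqrt\rho-1))$.

In (c), the index $l$ in the preceding proof is the same for all large $k$. So (21) gives $\sum\lambda_j^2<\infty$, and hence $\sum\alpha_j^2<\infty$. The Cauchy–Schwarz inequality, applied to the tails of the sum in (20), gives $L_k=o(\sqrt k)$. Finally, $\mu_{k+1}/\mu_k=1+O(\alpha_k)$ by (4). ∎

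We next apply these results to Wright's algorithm. Under Assumption 1, the following facts are proved in [12].

* The iterates form a Newton sequence for suitable $\gamma$ and $\beta$, except that a last step may end at a solution (inequality (8) and Lemmas 3.1 and 3.2 there).
* The gap decreases at least by a fixed factor at every step (inequality (31) there).
* The iterates converge if a strictly complementary solution exists (Theorem 5.5 there).

**Corollary 4.4** *Suppose only that Assumption 1 holds. From any admissible starting point, the algorithm of [12] has bounded iterates if and only if (1) has a strictly feasible point or a strictly complementary solution. If it has neither, the algorithm does not terminate, and $\|w^k\|\ge c\mu_k^{-\vartheta}$ for some $\vartheta>0$.*

*Proof.* If $\bar w$ is strictly feasible, the identity (7), which does not use Assumption 2, gives $\|w^k\|=O(1+\mu_k)=O(1)$. The strictly complementary case is the third fact above.

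Under Assumption 2, (19) shows that no step ends at a point with $w_J=0$, so no step ends at a solution. Since $L_k\ge ck$, Corollary 4.3(a) gives $\log(2+\|w^k\|)\ge cL_k$. The norms are bounded away from zero by (9), and the result follows. ∎

## 5 Sharpness of the Lower Bound

Let $T(L,R)$ be the least $k$ for which some Newton sequence has $\mu_k\le e^{-L}\mu_0$ and $\|w^j\|\le R$ for all $j\le k$. Our upper bounds use short steps with little centering. Steps of length proportional to $1/L$, and the resulting factor $L^2$, appear in the feasible affine-scaling method of Monteiro, Adler, and Resende [7]; see also Potra [9].

**Theorem 5.1** *Suppose that Assumptions 1 and 2 hold.*

*(a) There is $R_0$ such that, uniformly for $L\ge1$ and $R\ge R_0$,*
$$T(L,R)=\Theta\Big(L+\frac{L^2}{\log R}\Big).$$

*(b) If $R\to\infty$ and $L/\log R\to\infty$, then*
$$T(L,R)=(1+o(1))\,\frac{\kappa L^2}{4\log R}.$$

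*Proof.* The lower bound in (a) is Corollary 4.3(a). The one in (b) follows from (18) and $\varphi(\lambda)\ge\lambda^2/4$, since $\delta$ is arbitrary.

For the upper bound in (a), take $\alpha\le1/(4K)$ and $\sigma=K\alpha$. By Lemma 3.3 the step stays in $\mathcal N$, and

$$\mu^+\le e^{-\alpha/2}\mu,\qquad \mu^+/\nu^+\le e^{2K\alpha^2}\mu/\nu . \tag{22}$$

Take $\lceil2L/\alpha\rceil$ such steps with
$$\alpha=\min\Big(\frac1{4K},\ \frac{\log R}{8KL}\Big).$$
They give the required reduction of the gap, and they raise $\log(\mu/\nu)$ by at most $1+\frac12\log R$. By Lemma 3.4, all norms are at most $C\sqrt R$, which is at most $R$ for large $R$.

For the upper bound in (b), fix $\delta\in(0,1/2)$, put $A=\kappa/4+2\delta$, and use
$$\sigma=(\gamma\kappa/4+\delta)\alpha .$$
Choose $\eta>0$ so small that, whenever $\mu\le\eta$ and $\alpha\le\eta$, the following hold:

* $\sigma\le1$ and $\max(1,A)\alpha\le\delta$;
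* $w^+>0$, which Lemma 3.2 permits;
* the error term in (11) is at most $\epsilon\mu$ in absolute value, where $\epsilon=(1-\gamma)\delta/2$.

By (6) and (11), such a step has $u_iv_i\ge-\epsilon\mu$ and $u^Tv/n\le((1-\gamma)\kappa/4+\epsilon)\mu$. Substituting in (4), we find
$$x_i^+y_i^+-\gamma\mu^+\ge\alpha^2\mu\big[(1-\gamma)\delta-(1+\gamma)\epsilon\big]\ge0$$
and $1-\alpha\le\mu^+/\mu\le1-\alpha+A\alpha^2$. So the step stays in $\mathcal N$, and
$$\mu^+\le e^{-(1-\delta)\alpha}\mu,\qquad \mu^+/\nu^+\le e^{A\alpha^2/(1-\delta)}\mu/\nu .$$

First reach a point with $\mu\le\min(\eta,\mu_0)$ by a finite Newton sequence that does not depend on $L$ or $R$. Then take $\lceil L/((1-\delta)\alpha)\rceil$ of the steps just described, with
$$\alpha=\frac{(1-\delta)^3\log R}{AL}.$$
This step length tends to zero, so it is eventually at most $\eta$. All iterates satisfy $\log\|w\|\le C_\delta+(1-\delta)\log R$, which is eventually at most $\log R$. The number of steps is at most
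$$C_\delta+\frac{AL^2}{(1-\delta)^4\log R}.$$
Since $\delta$ is arbitrary, (b) follows. ∎

The summability in Corollary 4.3(c) is also sharp. By (22), any square-summable step lengths $\alpha_k\le1/(4K)$, used with $\sigma_k=K\alpha_k$, give a bounded Newton sequence.

Since $\kappa>1$, Corollary 4.3(b) gives the growth factor $\rho/(2\sqrt\rho-1)$ independently of the problem and the neighborhood. The next example shows that this factor is the best one with that property.

**Theorem 5.2** *Let $M=\mathrm{diag}(0,1)$, $q=0$, $x^0=y^0=\mathbf e$, and $\beta=1$. For each $\rho\in(1/4,1)$, there are values of $\gamma$ and Newton sequences for which the limits of $\mu_k^{1/k}$ and $\|w^k\|^{1/k}$ are arbitrarily close to $\rho$ and $\rho/(2\sqrt\rho-1)$, respectively.*

*Proof.* We use the original coordinates. Feasible points have $y_1=0$ and solutions have $x_2=y_2=0$, so both assumptions hold. The iterates satisfy $y_1=\nu$ and $x_2=y_2$. Write $\pi_i=x_iy_i$ and $t=\pi_1/\pi_2$. Solving (3) gives

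$$\frac{\pi_1^+}{\pi_1}=(1-\alpha)\Big(1+\alpha\sigma\frac{1+t}{2t}\Big),\qquad
\frac{\pi_2^+}{\pi_2}=\Big(1-\frac\alpha2+\alpha\sigma\frac{1+t}{4}\Big)^2. \tag{23}$$

Both ratios are at least $1-\alpha$, so $\mu\ge\nu\mu_0$ throughout.

Fix $\alpha=2(1-\sqrt\rho)\in(0,1)$. Steps with $\sigma=0$ reduce $t$ geometrically, so we can make $t$ as small as we wish. The first ratio in (23) is less than the second at $\sigma=0$. For small $t$, it is greater than the second at $\sigma=\sqrt t$. Hence the two ratios have a common value $\rho_t$ at some $\sigma\in(0,\sqrt t)$.

Use this $\sigma$ from then on. The ratio $t$ stays fixed, and the whole sequence lies in $\mathcal N$ with $\gamma=t$. Each step multiplies $\mu$ by $\rho_t$ and multiplies $x_1=\pi_1/\nu$ by $\rho_t/(2\sqrt\rho-1)$. The other components tend to zero. Since $\rho_t\to\rho$ as $t\to0$, the result follows. ∎

## 6 Higher-Order Steps

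Further solves with the same matrix give a Taylor arc, as in [7] and in the Mehrotra-type methods of Zhang and Zhang [14]. Choose $s_1,\dots,s_m\in[0,1]$. Let $(u^{(1)},v^{(1)})$ solve (3) with $\sigma=s_1$. For $2\le j\le m$, let $(u^{(j)},v^{(j)})\in\Phi$ solve

$$yu^{(j)}+xv^{(j)}=s_j\mu \mathbf e-\sum_{i=1}^{j-1}u^{(i)}v^{(j-i)}. \tag{24}$$

A *step of order $m$* moves to $w^+=w+\sum_j\alpha^j(u^{(j)},v^{(j)})$, with $\nu^+=(1-\alpha)\nu$. Writing $\tau=\sum_js_j\alpha^j$, we have

$$x^+y^+=(1-\alpha)xy+\tau\mu \mathbf e+\sum_{\substack{1\le i,j\le m\\ i+j>m}}\alpha^{i+j}u^{(i)}v^{(j)}. \tag{25}$$

Our result for these steps has two restrictions that were not needed above: the starting point is large, and the step lengths are bounded away from one. Fix $\bar\alpha\in(0,1)$. Define $T_m(L,R)$ in the same way as $T(L,R)$, using steps of order $m$ that have $\alpha\le\bar\alpha$ and stay in $\mathcal N$. Constants may now depend on $m$ and $\bar\alpha$.

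**Theorem 6.1** *Suppose that Assumptions 1 and 2 hold, and fix $m\ge1$. Let $x^0=y^0=\xi \mathbf e$, where $\xi$ is sufficiently large. Then there is $R_0$ such that, uniformly for $L\ge1$ and $R\ge R_0$,*
$$T_m(L,R)=\Theta\Big(L+\frac{L^{1+1/m}}{(\log R)^{1/m}}\Big).$$

*Proof.* Let $\xi\ge\max(1,\|w^*\|)$. Until $\xi$ is fixed below, constants are independent of $\xi$ unless marked otherwise. We first check that this is possible.

In the proof of Lemma 3.2 we now have $\tilde x^T\tilde y\le n\mu/\beta$ and $|h|\le w^0$. So the bound $|(u,v)|\le Cw$ is independent of $\xi$. By (24), Lemma 3.1, and induction, the same is true of the bounds $|(u^{(j)},v^{(j)})|\le Cw$. For $\mu\le1$ we have $\nu\xi\le1/\beta$. The proof of Lemma 3.4 then gives $x_Z=O(\nu\xi)$ and shows that the components outside $y_Z$ are $O(1)$.

*The change in $P_Z$.* Let $\mu\le1$, and regard $\pi_Z^+$ as a polynomial in $\alpha$. Its coefficients of degree greater than $m+1$ involve only $u^{(i)},v^{(j)}$ with $i,j\ge2$. By (10), these coefficients are $O(\nu\xi)$, and so is the value of the polynomial at $\alpha=1$. Together with (25), this determines the coefficient of degree $m+1$ up to $O(\nu\xi)$:
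$$\pi_Z^+=(1-\alpha)\pi_Z+\mu|Z|\sum_js_j(\alpha^j-\alpha^{m+1})+O(\alpha^{m+1}\nu\xi).$$
We have $\alpha^j-\alpha^{m+1}\ge(1-\alpha)\alpha^j$ and $\pi_Z\ge\gamma\beta\nu\xi^2$. Therefore

$$P_Z^+/P_Z\ge1+\tau/n-C\alpha^{m+1}/\xi . \tag{26}$$

*The change in $P_J$.* Write $\sqrt{1-\alpha}=1-\sum_{j\ge1}a_j\alpha^j$, where every $a_j$ is positive. Using (13), form the curve
$$w^*+d+\sqrt{1-\alpha}\;p+(1-\alpha)g .$$
Its Taylor coefficients satisfy the same linear conditions as $(u^{(j)},v^{(j)})$. Divided componentwise by $w$, they agree to within $C_\xi\sqrt\mu$ with the coefficients of $1-\alpha$ on $x_N$, of $1$ on $y_N$, and of $\sqrt{1-\alpha}$ on $w_J$. Hence they satisfy (3) and (24), with all $s_j=0$, to within $C_\xi\mu^{3/2}$.

Choose $\bar\mu\le1$ small, depending on $\xi$, and let $\mu\le\bar\mu$. Both sets of coefficients are then bounded by $Cw$. By Lemma 3.1 and induction on $j$, they differ by at most
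$$\Big(C\sum_is_i+C_\xi\sqrt\mu\Big)w .$$
It follows that $(u^{(i)}_J)^Tv^{(j)}_J/\pi_J$ is within $C\sum_ls_l+C_\xi\sqrt\mu$ of $a_ia_j>0$. Sum (25) over $J$ and use $\alpha^{m+1}\sum_ls_l\le\tau$. After reducing $\bar\mu$ if necessary, we obtain

$$P_J^+/P_J\ge1+c\alpha^{m+1}-C\tau . \tag{27}$$

*The lower bound.* For large $\xi$, the ratio in (26) is at least $1/2$. Since $\gamma/n\le P_J/P_Z\le n/\gamma$ on $\mathcal N$, the ratio in (27) is then at least $\gamma^2/(2n^2)$. Both ratios are thus bounded away from zero, and $\tau\le m$. Taking logarithms, we find constants $c_1,C_1>0$ with
$$\log(P_J^+/P_J)\ge c_1\alpha^{m+1}-C_1\tau,\qquad \log(P_Z^+/P_Z)\ge c_1\tau-C_1\alpha^{m+1}/\xi .$$
Now fix $\xi$, requiring also $\xi\ge2C_1^2/c_1^2$, and let constants depend on it. Each step from a point with $\mu\le\bar\mu$ raises
$$\log P_J+(C_1/c_1)\log P_Z$$
by at least $c_1\alpha^{m+1}/2$.

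Consider a sequence of $k$ steps as in the definition of $T_m(L,R)$, with $R\ge2$. Let $l\le k$ be least such that $\mu_j\le\bar\mu$ for $l\le j<k$. By (9),
$$\sum_{j=l}^{k-1}\alpha_j^{m+1}\le C\log R .$$
If $l>0$, Lemma 3.4 gives $\nu_{l-1}\ge c\bar\mu/R$. So $\nu_l\ge c/R$ in all cases. Since $\beta\nu_k\le e^{-L}$ and $\alpha_j\le\bar\alpha$, we have $L\le Ck$. By Hölder's inequality we also have
$$L\le C\log R+C\sum_{j=l}^{k-1}\alpha_j\le C_2\log R+C_2(k^m\log R)^{1/(m+1)}$$
for some constant $C_2$. If $L\ge2C_2\log R$, this gives $k\ge cL^{1+1/m}/(\log R)^{1/m}$. Otherwise the same bound follows from $L\le Ck$.

*The upper bound.* The last term of (25) is bounded in absolute value by $\omega_m\alpha^{m+1}\mu \mathbf e$ for some $\omega_m\ge1$. Put $K_m=2\omega_m/(1-\gamma)$, and use $s_1=K_m\alpha^m$ and $s_j=0$ for $j\ge2$. For $\alpha\le1/(4K_m)$, the proof of Lemma 3.3 applies and yields (22) with $K_m\alpha^{m+1}$ in place of $K\alpha^2$. As in Theorem 5.1(a), it suffices to take $\lceil2L/\alpha\rceil$ steps with
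$$\alpha=\min\Big(\bar\alpha,\ \frac1{4K_m},\ \Big(\frac{\log R}{8K_mL}\Big)^{1/m}\Big).\qquad ∎$$

## 7 Extension to MLCP and QP

The mixed monotone LCP (MLCP) adds free variables and an equal number of equations to (1). If it is feasible, the pairs $(x,y)$ that satisfy its equations for some value of the free variables form a maximal monotone affine set [12, Theorem 6.3]. Such a set is a translate of an $n$-dimensional subspace on which $Q\ge0$. The $(x,y)$ parts of the iterates and Newton steps satisfy (5) for this subspace. Since we used nothing else, Theorems 4.2, 5.1, and 6.1 and their corollaries hold for the MLCP.

For a convex quadratic program (QP), $w$ consists of the slacks and multipliers of the inequality constraints. Strict feasibility fails whenever an equality is written as two inequalities, or a free variable is written as the difference of two nonnegative ones. If such a program is solvable but has no strictly complementary solution, then every Newton sequence whose gap converges linearly has geometrically diverging iterates. Solvable linear programs always have strictly complementary solutions, so the obstruction does not arise for them.
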